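# Degree Parities Make Manifold Filter-Combine Networks Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold Filter-Combine Networks (MFCNs) on point clouds converge to a continuum limit, and this limit cannot tell many manifolds apart. We show that the same networks have a second, random continuum limit, in which they are universal. On an unweighted $\epsilon$-graph, give each vertex the sign $(-1)^{\text{degree}}$. We prove that heat-type filters of this signal, multiplied by $\sqrt n$, converge to filtered Gaussian white noise. The limiting histogram of $d(d+5)/2+1$ fixed filters almost surely determines the $d$-dimensional Riemannian manifold and the sampling density. Consequently, a deterministic, permutation-equivariant MFCN whose size does not depend on $n$ can approximate any bounded measurable isometry-invariant label of the manifold or of its points. The factor $\sqrt n$ is sharp: with amplification $o(\sqrt n)$, the same signal produces asymptotically the same pooled output on every manifold.

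## 1 Introduction

Geometric deep learning designs neural networks for data carried by graphs and manifolds (Bronstein et al., 2017). For graph neural networks (GNNs), the aggregate-combine framework comes with an exact account of expressive power: the best such networks distinguish the same graphs as color refinement (Xu et al., 2019; Morris et al., 2019).

Johnson et al. (2023) introduced Manifold Filter-Combine Networks as the manifold counterpart of that framework, building on the manifold neural networks of Wang, Ruiz and Ribeiro (2021). They implement MFCNs on a graph built from $n$ sample points, prove convergence to a continuum limit, and use the networks to classify manifolds. This raises the question that the aggregate-combine framework answered for graphs: which manifolds can these networks tell apart?

The continuum limit suggests a discouraging answer. The manifold Laplacian annihilates constants, so with constant inputs a sphere and a torus give the same output. Nonconstant inputs do not remove the obstruction. Two covers of equal degree of a common base, equipped with the lifted density and signal, give the same pooled output for every choice of weights.

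In this work, we show that the discrete networks are not bound by this obstruction. The parity of the degree is a deterministic function of the graph, yet it acts on the graph's own spectral filters as independent noise would. Its filtered values are of order $n^{-1/2}$ and vanish in the usual limit. Once amplified, they provide coordinates on the manifold from which the metric can be read.

### 1.1 Contributions

1. In Theorems 2 and 3, we identify the limit of MFCNs driven by degree parities: it is the continuum MFCN driven by white noise. We make no bandlimiting assumption, and allow degrees that grow only slightly faster than $\log^2 n$.
2. In Theorem 4, we show that one linear layer of $d(d+5)/2+1$ fixed filters, applied to one realization of this noise, determines the manifold, the density and the input signal.
3. In Theorem 5, we deduce universality for both manifold-level and point-level tasks. It holds for any distribution on closed manifolds of a given dimension $d\ge2$, with no restriction on topology, curvature, symmetry or eigenvalue multiplicity.
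4. In Theorem 6, we show that the transition from no expressive power to full expressive power occurs at amplification $\sqrt n$.

### 1.2 Notation

A *model* is a triple $\mathsf M=(\mathcal M,\rho,F)$. Here $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected manifold without boundary, of dimension $d\geq2$. The function $\rho$ is a smooth positive probability density, and $F:\mathcal M\to\mathbb R^{C_0}$ is a continuous signal, possibly constant. An *isomorphism* of models is a Riemannian isometry preserving $\rho$ and $F$.

We write $d\mu=\rho\,d\mathrm{vol}$ and $B(x,r)=\{y\in\mathcal M:|x-y|<r\}$. The points $x_1,\dots,x_n$ are i.i.d. with law $\mu$, and $\mu_n$ is their empirical measure. We identify a function with its vector of sample values when convenient, and set $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$, with norm $\|\cdot\|_n$. The Frobenius norm is $\|\cdot\|_F$, and $\Rightarrow$ denotes convergence in law.

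Constants $c,C>0$ may depend on the model and the filters, but not on $n$, which is always taken sufficiently large. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-a})$ for every $a$. An event has *overwhelming probability* if its complement has probability $O(n^{-\infty})$.

### 1.3 Organization

Section 2 reviews background and earlier work, and Section 3 defines the networks. Section 4 treats their convergence and Section 5 their expressive power. We conclude in Section 6. The proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Graph and Manifold Laplacians

Let $G_n$ be the unweighted graph in which $i\sim j$ when $i\ne j$ and $|x_i-x_j|<\epsilon$. Its degrees are of order $k:=n\epsilon^d$. We assume throughout that $\epsilon=\epsilon_n$ satisfies
$$
k/\log^2n\to\infty,\qquad \epsilon^2\log n\to0. \tag{1}
$$
This includes the bandwidth $\epsilon\sim(\log n/n)^{1/(d+4)}$ of Johnson et al. (2023). With $c_d=\int_{|y|<1}y_1^2\,dy$, the graph and manifold Laplacians are
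$$
\mathbf L_n=\frac{\mathbf D_n-\mathbf A_n}{c_d\,n\epsilon^{d+2}},\qquad 
\mathcal Lf=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla f),
$$
where $\mathbf A_n$ and $\mathbf D_n$ are the adjacency and degree matrices. Their eigenvalues, in increasing order, are $\lambda_a^n$ and $\lambda_a$. We fix an eigenbasis $\{\phi_a\}$ of $\mathcal L$ that is orthonormal in $L^2(\mu)$.

Let $\mathcal W_0$ be the span of the functions $\lambda^je^{-t\lambda}$, with $j\ge0$ an integer and $t>0$, and let $\mathcal W=\mathbb R+\mathcal W_0$. The class $\mathcal W$ contains the heat filters, their polynomials, and the diffusion wavelets built from them. For $w\in\mathcal W_0$, put
$$
K_w(x,y)=\sum_aw(\lambda_a)\phi_a(x)\phi_a(y),\qquad 
w(\mathcal L)W=\sum_aw(\lambda_a)\gamma_a\phi_a,
$$
where the $\gamma_a$ are independent standard Gaussians. Thus $W$ is white noise on $(\mathcal M,\mu)$. By Weyl's law and elliptic estimates, both series converge in $C^\infty$, the second almost surely.

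### 2.2 Filter-Combine Networks

Merging the two Combine steps and allowing a bias, we write an MFCN layer as
$$
f_p^{(\ell+1)}=\sigma^{(\ell)}\Big(b_p^{(\ell)}+\sum_{j,q}\theta^{(\ell)}_{p,j,q}\,T_jf_q^{(\ell)}\Big). \tag{2}
$$
The activation $\sigma^{(\ell)}$ is 1-Lipschitz. Each filter $T_j$ is either $w(\mathcal L)$, with $w\in\mathcal W$ and $\|w\|_\infty\le1$, or the average with respect to $\mu$. On the point cloud, $\mathbf L_n$ and $\mu_n$ replace $\mathcal L$ and $\mu$. The *amplification* of a network with $L$ layers is
$$
\Gamma=L\prod_{\ell=0}^{L-1}A^{(\ell)},\qquad A^{(\ell)}=\max_p\sum_{j,q}|\theta^{(\ell)}_{p,j,q}|.
$$
Products of this kind also govern the error bound in Theorem 3 of Johnson et al. (2023).

### 2.3 Expressive Power on Large Graphs

The closest earlier results concern random graphs with a fixed connectivity kernel. Magner et al. (2020) and Keriven et al. (2021) exhibit models that the continuum limits of GNNs cannot separate, and Keriven and Vaiter (2023) describe the functions that these limits can compute. The latter two papers recover universality on particular families of models, using positional encodings or a separate copy of the network for each vertex. Keriven et al. (2021) leave a general universality theorem open.

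Random node features are known to increase expressive power (Sato et al., 2021; Abboud et al., 2021), and white-noise inputs were studied by Kanatsoulis and Ribeiro (2024). Even with such features, networks with a size-independent Lipschitz bound are not universal uniformly over graph sizes (Nerem et al., 2026). The idea that degree fluctuations break the symmetries of a random graph goes back to Babai et al. (1980).

Outside the setting of neural networks, manifolds can be embedded by heat kernels (Bérard et al., 1994; Portegies, 2016) and reconstructed from random graphs by dedicated algorithms (Huang et al., 2024). Our networks use no identifiers, no external randomness and no noise on the edges.

## 3 Parity-Driven MFCNs

**Definition 1 (Parity features).** The *parity signal* is $\xi_i=(-1)^{\deg(i)}$. Fix $t>0$, and set
$$
J=\frac{d(d+5)}2,\qquad w_j(\lambda)=\lambda^je^{-t\lambda},\quad 0\le j\le J.
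$$
The *parity features* and their *histogram* are
$$
\mathbf z_i=\Big(\sqrt n\,[w_0(\mathbf L_n)\xi]_i,\ \dots,\ \sqrt n\,[w_J(\mathbf L_n)\xi]_i,\ F(x_i)\Big)\in\mathbb R^{N},\qquad 
\nu_n=\frac1n\sum_i\delta_{\mathbf z_i},
$$
where $N=J+1+C_0$.

For surfaces, the bank consists of one low-pass filter and seven wavelets. The signal $\xi$ is a linear function of the one-hot encoding of the degree, which is a common input for graphs without features.

**Definition 2 (Parity network).** Given ReLU multilayer perceptrons $\psi_1$ and $\psi_2$, the output at vertex $i$ is
$$
\widehat y_i=\psi_2\Big(\mathbf z_i,\ \frac1n\sum_j\psi_1(\mathbf z_j)\Big). \tag{3}
$$
For a manifold-level task, the outputs are averaged.

After rescaling the $w_j$, this is a network of the form (2) with inputs $(\xi,F)$ and amplification $O(\sqrt n)$. It is deterministic and permutation equivariant. Since each $w_j(\mathbf L_n)$ is a power series in $\mathbf D_n-\mathbf A_n$, it is no stronger than color refinement on any finite graph.

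## 4 Convergence Analysis

We need the following known fact about the spectrum, stated in our normalization. Its hypothesis follows from (1).

**Theorem 1 (García Trillos et al., 2020, Theorem 2 and Corollary 1).** *Suppose that $\epsilon\to0$ and $\epsilon n^{1/d}/(\log n)^{p_d}\to\infty$, where $p_2=3/4$ and $p_d=1/d$ for $d\ge3$. Then $\lambda_a^n\to\lambda_a$ in probability for each $a$.*

For $w\in\mathcal W_0$, define the symmetric matrix
$$
\mathbf R=w(\mathbf L_n)-\tfrac1n\big(K_w(x_i,x_j)\big)_{i,j}.
$$
Its operator norm is always at most $\|w\|_\infty+\|K_w\|_\infty$. We also set $\delta=\epsilon k^{-3/4}(\log n)^{1/2}$. Since $d\ge2$, assumption (1) gives
$$
\delta\le\epsilon,\qquad \frac{k\delta}{\epsilon\log n}\to\infty,\qquad n\delta^d\to0. \tag{4}
$$

The analysis has three ingredients. The first is that the parities behave like white noise when tested against a fixed function. This is proved in Appendix A.

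**Lemma 1.** *For $f\in C(\mathcal M)$, let $Z_n(f)=n^{-1/2}\sum_i\xi_if(x_i)$. Then $Z_n(f)\Rightarrow\mathcal N(0,\|f\|_{L^2(\mu)}^2)$. Moreover, $\mathbb EZ_n(f)^2\le C\|f\|_\infty^2$ with $C$ independent of $f$.*

The second is that the graph filter is close to the sampled continuum kernel. This is proved in Appendix B.

**Lemma 2.** *We have $\|\mathbf R\|_F\to0$ in probability. With overwhelming probability, $\max_{i,j}|(\mathbf R^2)_{ij}|\le C/n$.*

These two facts would suffice if $\xi$ were independent of the graph. Here, however, $\xi$ and $\mathbf R$ are functions of the same sample, and the error is multiplied by $\sqrt n$. The main difficulty is to show that they are nonetheless almost uncorrelated.

**Lemma 3.** *Uniformly over $x_1,x_2$ with $|x_1-x_2|\ge\delta$,*
$$
\mathbb E\big[\xi_1\xi_2(\mathbf R^2)_{12}\mid x_1,x_2\big]=O(n^{-4}).
$$

The proof, in Appendix C, gives complex masses to some of the nearby sample points and shows that the filter remains polynomially bounded. It follows that $(\mathbf R^2)_{12}$ is very close to a sum of terms that each involve only $O(\log n)$ of these points. Parity is nearly orthogonal to all such terms. The last step is the principle behind noise sensitivity (Benjamini et al., 1999), and the truncation of a Taylor series at logarithmic order is in the spirit of Barvinok (2016).

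**Theorem 2.** *For $w\in\mathcal W_0$, let $u_n^w=n^{-1/2}\sum_jK_w(\cdot,x_j)\xi_j$. Then*
$$
\mathbb E\,\big\|\sqrt n\,w(\mathbf L_n)\xi-u_n^w\big\|_n^2\to0,\qquad\text{and}\qquad u_n^w\Rightarrow w(\mathcal L)W\ \text{ in }C(\mathcal M).
$$
*The convergence in law holds jointly for any finite set of filters, with the same $W$.*

This limit passes through any fixed network.

**Theorem 3.** *Fix $v_1,\dots,v_r\in\mathcal W_0$ and a network of the form (2). Let $\mathbf h$ be its output on $G_n$ for the inputs $\sqrt n\,v_j(\mathbf L_n)\xi$ and $F$. Let $h$ be its output on $\mathcal M$ for the inputs $v_j(\mathcal L)W$ and $F$. Then, as random probability measures,*
$$
\frac1n\sum_i\delta_{(x_i,\mathbf h_i)}\Rightarrow(\mathrm{id},h)_*\mu .
$$

Theorems 2 and 3 are proved in Appendix D.

## 5 Expressive Power

For $u\in C^\infty(\mathcal M)$, write
$$
\mathbf z_u=(u,\mathcal Lu,\dots,\mathcal L^Ju,F),\qquad \nu(\mathsf M,u)=(\mathbf z_u)_*\mu .
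$$
Theorem 3 shows that $\nu_n\Rightarrow\nu(\mathsf M,e^{-t\mathcal L}W)$. This limit is a measure on $\mathbb R^N$, with no explicit record of which points were neighbors. We will see that it still contains the entire model.

**Definition 3 (Regular functions).** Let $T^{(2)}_x$ be the space of differential operators at $x$ that have order at most two and annihilate constants. A smooth function $u$ is *regular* if $X=(u,\mathcal Lu,\dots,\mathcal L^{J-1}u)$ is injective and $\tau X\neq0$ for every $x$ and every nonzero $\tau\in T_x^{(2)}$.

In other words, $X$ is a free embedding in the sense of Nash (1956) and Gromov and Rokhlin (1970). Building it from iterates of one function follows the idea of Takens (1981).

**Theorem 4.** *On every model, $e^{-t\mathcal L}W$ is almost surely regular. If $u$ and $u'$ are regular on $\mathsf M$ and $\mathsf M'$ and $\nu(\mathsf M,u)=\nu(\mathsf M',u')$, then there is an isomorphism $\varphi:\mathsf M\to\mathsf M'$ with $\mathbf z_{u'}\circ\varphi=\mathbf z_u$.*

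To state universality, we need a space of models. There are countably many diffeomorphism types of closed $d$-manifolds. For each type and each $D$, parametrize the models by an embedding, a density and a signal, with the $C^\infty$, $C^\infty$ and uniform topologies. The disjoint union $\mathfrak X_d$ of these spaces is Polish.

A *label* on a Borel set $\mathfrak F\subset\mathfrak X_d$ is a bounded Borel function $y(\mathsf M,x)$ of $\mathsf M\in\mathfrak F$ and $x\in\mathcal M$. It is *intrinsic* if $y(\mathsf M',\varphi(x))=y(\mathsf M,x)$ for every isomorphism $\varphi$ between members of $\mathfrak F$. Manifold-level labels are those that do not depend on $x$.

**Theorem 5.** *Let $\pi$ be a probability measure on $\mathfrak F$, let $y$ be an intrinsic label, and let $\eta>0$. There exist $\psi_1,\psi_2$, independent of $n$, such that the network (3) satisfies*
$$
\lim_{n\to\infty}\ \mathbb E\ \frac1n\sum_{i=1}^n\big|\widehat y_i-y(\mathsf M,x_i)\big|^2<\eta,
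$$
*where the expectation is over $\mathsf M\sim\pi$ and the sample.*

In particular, any finite collection of pairwise non-isomorphic models can be classified from a single large graph, with arbitrarily small error probability. When $F$ is constant, the network sees nothing but the unlabeled graph. Theorems 4 and 5 are proved in Appendix E.

**Remark 1.** A normalization layer can supply the factor $\sqrt n$. If it is replaced by $1/\|w_0(\mathbf L_n)\xi\|_n$, then $u=e^{-t\mathcal L}W$ is replaced by $u/\|u\|_{L^2(\mu)}$ in the limit. This function is still regular, so Theorem 5 holds with the same proof, and no Combine weight depends on $n$.

Finally, no smaller amplification of the parity signal suffices, whatever the width and depth.

**Theorem 6.** *Fix a finite bank of filters as in (2). On each model there are random variables $\varrho_n$ with $\mathbb E\varrho_n^2\le C/n$ for which the following holds. For every network using this bank, whose inputs are $\xi$ and constants, each output channel $\mathbf h$ satisfies*
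$$
\|\mathbf h-a-b\xi\|_n\le\Gamma\varrho_n,\qquad \Big|\frac1n\sum_i\mathbf h_i-a\Big|\le2\Gamma\varrho_n ,
$$
*where the numbers $a,b$ depend only on the network and its constant inputs.*

Thus networks with $\Gamma=o(\sqrt n)$ separate no pair of manifolds by a fixed margin, whereas networks with $\Gamma=O(\sqrt n)$ separate every non-isometric pair. The proof is in Appendix F.

## 6 Conclusions

On $\epsilon$-graphs, MFCNs have a stochastic continuum limit that appears at amplification $\sqrt n$. In this limit, one bit of each degree and one fixed linear layer determine the manifold, and a trainable readout is universal. Our results concern the existence of weights, and give neither rates nor guarantees for training. The proofs use the fact that a degree counts the sample points in a fixed ball, so they do not cover nearest-neighbor graphs.

## References

- Abboud, R., Ceylan, İ., Grohe, M., Lukasiewicz, T. (2021). The surprising power of graph neural networks with random node initialization. *IJCAI*.
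- Babai, L., Erdős, P., Selkow, S. (1980). Random graph isomorphism. *SIAM J. Comput.* 9.
- Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.
- Benjamini, I., Kalai, G., Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90.
- Bérard, P., Besson, G., Gallot, S. (1994). Embedding Riemannian manifolds by their heat kernel. *Geom. Funct. Anal.* 4.
- Bronstein, M., Bruna, J., LeCun, Y., Szlam, A., Vandergheynst, P. (2017). Geometric deep learning: going beyond Euclidean data. *IEEE Signal Process. Mag.* 34.
- Burago, D., Ivanov, S., Kurylev, Y. (2014). A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4.
- García Trillos, N., Gerlach, M., Hein, M., Slepčev, D. (2020). Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20. arXiv:1801.10108.
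- Gromov, M., Rokhlin, V. (1970). Embeddings and immersions in Riemannian geometry. *Russian Math. Surveys* 25.
- Huang, H., Jiradilok, P., Mossel, E. (2024). Reconstructing the geometry of random geometric graphs. *COLT*.
- Johnson, D., Chew, J., Viswanath, S., De Brouwer, E., Needell, D., Krishnaswamy, S., Perlmutter, M. (2023). Manifold filter-combine networks. arXiv:2307.04056.
- Kanatsoulis, C., Ribeiro, A. (2024). Graph neural networks are more powerful than we think. *ICASSP*.
- Kechris, A. (1995). *Classical Descriptive Set Theory*. Springer.
- Keriven, N., Bietti, A., Vaiter, S. (2021). On the universality of graph neural networks on large random graphs. *NeurIPS*.
- Keriven, N., Vaiter, S. (2023). What functions can graph neural networks compute on random graphs? The role of positional encoding. *NeurIPS*.
- Magner, A., Baranwal, M., Hero, A. (2020). The power of graph convolutional networks to distinguish random graph models. *ISIT*.
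- Morris, C., et al. (2019). Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*.
- Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63.
- Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80.
- Nerem, R., Black, M., Vasileiou, A., Morris, C., Wang, Y. (2026). The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.
- Portegies, J. (2016). Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. *Comm. Pure Appl. Math.* 69.
- Sato, R., Yamada, M., Kashima, H. (2021). Random features strengthen graph neural networks. *SDM*.
- Takens, F. (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898.
- Wang, Z., Ruiz, L., Ribeiro, A. (2021). Stability of neural networks on Riemannian manifolds. *EUSIPCO*.
- Xu, K., Hu, W., Leskovec, J., Jegelka, S. (2019). How powerful are graph neural networks? *ICLR*.

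## Appendix A The Proof of Lemma 1

**Lemma 4.** *For each $q\geq 1$ there is $c_q>0$ with the following property, for small $\epsilon$ and $0<\delta\le\epsilon$. Let $p_1,\dots,p_q\in\mathcal M$ satisfy $|p_a-p_1|\ge\delta$ for all $a\ge2$. Let $S$ be the set of points lying in an odd number of the balls $B(p_a,\epsilon)$. Then $\mu(S)\ge c_q\epsilon^{d-1}\delta$.*

*Proof.* Translate $p_1$ to the origin and dilate by $1/\epsilon$. Put $\delta'=\delta/\epsilon$. Within distance $4$ of the origin, the manifold is now the graph of a map of $C^2$ norm $O(\epsilon)$ over its tangent space $T$.

For a unit vector $\omega\in T$ and $r\in[1/2,3/2]$, let $y(r,\omega)$ be the point of norm $r$ above the ray through $\omega$. Then $y=r\omega+O(\epsilon)$, and the volume element is at least $c\,dr\,d\omega$. Balls with $|p_a|\ge3$ contain none of these points, so we discard them.

For the remaining $a\ge2$, the point $y$ lies in the unit ball around $p_a$ exactly when
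$$
r^2-1<\ell_a(y):=2y\cdot p_a-|p_a|^2 .
$$
Moreover,
$$
\frac{\ell_a(y)}{|p_a|}=g_a(\omega)+O(\epsilon+|r-1|),\qquad g_a(\omega)=2\omega\cdot\frac{p_a}{|p_a|}-|p_a| .
$$
The projection of $p_a/|p_a|$ onto $T$ has length at least $1/2$. Since $d\ge2$, there is $\tau=\tau(q,d)\in(0,1)$ such that $\min_a|g_a|>\tau$ on at least half of the unit sphere of $T$.

Fix such an $\omega$, and let $|r-1|\le c\tau\delta'$ with $c$ small. Then $\ell_a(y)$ has the sign of $g_a(\omega)$, and $|\ell_a(y)|\ge\tau\delta'/2>|r^2-1|$. So membership in each ball with $a\ge2$ is constant along this segment, while membership in the first ball changes at $r=1$. Half of the segment therefore lies in $S$. Integrating over $\omega$ and undoing the dilation proves the claim. $\square$

*Proof of Lemma 1.* Expand $\mathbb EZ_n(f)^m$ as a sum over $m$-tuples of indices, and group the tuples by their pattern of equalities. Consider a pattern with $p$ distinct indices, of which $q$ have odd multiplicity. Then $p\le(m+q)/2$. By exchangeability, its contribution has absolute value at most
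$$
n^{q/2}\,\|f\|_\infty^m\ \mathbb E\,\Big|\mathbb E[\xi_1\cdots\xi_q\mid x_1,\dots,x_p]\Big|. \tag{5}
$$

Suppose that $q\ge1$, and let $S$ be the set of Lemma 4 for $x_1,\dots,x_q$. Each later sample point changes the sign of $\xi_1\cdots\xi_q$ exactly when it falls in $S$. The inner expectation is therefore $\pm(1-2\mu(S))^{n-p}$, and $\mu(S)\le1/2$.

If one of $x_1,\dots,x_q$ is at distance at least $\delta$ from the others, this is $O(n^{-\infty})$ by Lemma 4 and (4). Otherwise, the graph joining those of the $q$ points that are closer than $\delta$ has no isolated vertex. It then contains a forest with at least $q/2$ edges, which has probability $O(\delta^{dq/2})=o(n^{-q/2})$. Hence (5) is $o(1)\|f\|_\infty^m$.

Among the patterns with $q=0$, only the pairings contribute in the limit. The moments thus converge to those of $\mathcal N(0,\|f\|^2_{L^2(\mu)})$, which gives convergence in law. The case $m=2$ gives the second assertion. $\square$

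## Appendix B The Proof of Lemma 2

For a set of vertices $V$, write $V(x,r)=\{a\in V:x_a\in B(x,r)\}$. Let $\mathcal E_V(u)$ be the sum of $|u_a-u_b|^2$ over the edges with both ends in $V$. Call $V$ *well spread* if
$$
|V(x,\epsilon/8)|\ge k/\Lambda\quad\text{and}\quad |V(x,2\epsilon)|\le\Lambda k\qquad\text{for all }x\in\mathcal M .
$$
Apply Chernoff's bound at the $O(n)$ points of an $\epsilon/16$-net. This gives a constant $\Lambda\ge1$, which we now fix, such that with overwhelming probability every $V$ containing $\{a:a>n/2\}$ is well spread. The same holds conditionally on $x_1,x_2$, uniformly in their values.

**Lemma 5.** *If $V$ is well spread, then for every $x\in\mathcal M$ and every complex vector $u$,*
$$
\sum_{a,b\in V(x,2\epsilon)}|u_a-u_b|^2\le C\,\mathcal E_V(u).
$$

*Proof.* For $p,p'\in\mathcal M$, let $D(p,p')$ be the root mean square of $|u_a-u_b|$ over $a\in V(p,\epsilon/8)$ and $b\in V(p',\epsilon/8)$. By Minkowski's inequality, $D$ satisfies the triangle inequality. If $|p-p'|\le\epsilon/2$, all such pairs are equal or adjacent, so $D(p,p')^2\le C\mathcal E_V(u)/k^2$.

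Cover $B(x,2\epsilon)$ by boundedly many balls of radius $\epsilon/8$. Any two centers are joined in $\mathcal M$ by boundedly many steps of length at most $\epsilon/2$, so the same bound holds for them with a larger constant. Each ball contains at most $\Lambda k$ vertices of $V$, and summing over pairs of balls gives the claim. $\square$

**Lemma 6.** *Fix $t>0$. If the full vertex set is well spread, then $\max_i(e^{-t\mathbf L_n})_{ii}\le C_t/n$.*

*Proof.* We transfer the argument of Nash (1958) to the graph by an interpolation like that of Burago et al. (2014). Let $\chi_i(x)=(1-2|x-x_i|/\epsilon)_+$ and $\pi_i=\chi_i/\sum_j\chi_j$. These functions sum to one and vanish outside $B(x_i,\epsilon/2)$. They satisfy $0\le\pi_i\le C/k$ and $|\nabla\pi_i|\le C/(k\epsilon)$.

For $u\in\mathbb R^n$, put $f=\sum_iu_i\pi_i$ and $\|u\|_{1,n}=\frac1n\sum_i|u_i|$. Then $\|f\|_{L^1}\le C\|u\|_{1,n}$. Since $\sum_i\nabla\pi_i=0$, the Cauchy–Schwarz inequality gives, almost everywhere,
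$$
|\nabla f(x)|^2\le\frac C{k^2\epsilon^2}\sum_{x_i,x_j\in B(x,\epsilon/2)}(u_i-u_j)^2 .
$$
All distinct pairs in this sum are adjacent. Integrating gives $\|\nabla f\|_{L^2}^2\le C\langle u,\mathbf L_nu\rangle_n$.

For $x\in B(x_i,\epsilon/2)$, we also have $u_i^2\le2f(x)^2+\frac Ck\sum_{j\sim i}(u_i-u_j)^2$. Averaging over $x$ and then over $i$ gives
$$
\|u\|_n^2\le C\|f\|_{L^2}^2+C\epsilon^2\langle u,\mathbf L_nu\rangle_n .
$$
The Nash inequality on $\mathcal M$ states that $\|f\|_{L^2}^2\le Cr^2\|\nabla f\|_{L^2}^2+Cr^{-d}\|f\|_{L^1}^2$ for $0<r\le1$. Hence, for some $C_1\ge1$,
$$
\|u\|_n^2\le C_1r^2\langle u,\mathbf L_nu\rangle_n+C_1r^{-d}\|u\|_{1,n}^2,\qquad \epsilon\le r\le1. \tag{6}
$$

Let $u(s)$ be $n$ times the $i$-th column of $e^{-s\mathbf L_n}$, so that $\|u(s)\|_{1,n}=1$. The function $\Theta(s)=\|u(s)\|_n^2=n(e^{-2s\mathbf L_n})_{ii}$ is nonincreasing, with $\Theta(0)=n$. By (6), we have $\Theta'\le-\Theta/(C_1r^2)$ as long as $\Theta\ge2C_1r^{-d}$.

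Thus $\Theta\le2C_1\epsilon^{-d}$ after time $C_1\epsilon^2\log n$. Passing from the level $2C_1(r/2)^{-d}$ to $2C_1r^{-d}$ takes a further time at most $Cr^2$. Summing over dyadic radii gives
$$
\Theta(C_1\epsilon^2\log n+Cr^2)\le Cr^{-d},\qquad \epsilon\le r\le1.
$$
Choose a constant $r\le 1$ with $Cr^2\le t/4$ and use (1). $\square$

*Proof of Lemma 2.* Choose $t>0$ with $w(\lambda)^2\le Ce^{-2t\lambda}$. By Lemma 6, with overwhelming probability every row of $w(\mathbf L_n)$ has squared norm at most $C/n$. The same then holds for $\mathbf R$, and the entrywise bound follows from the Cauchy–Schwarz inequality.

For smooth $f$, the quantity $\langle f,\mathbf L_nf\rangle_n$ is a U-statistic of order two. Its variance is $O(n^{-1}+n^{-2}\epsilon^{-d})$. By Taylor expansion, its mean tends to $\frac12\int|\nabla f|^2\rho^2\,d\mathrm{vol}=\langle f,\mathcal Lf\rangle_{L^2(\mu)}$. Therefore, in probability,
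$$
\langle\phi_a,\phi_b\rangle_n\to\mathbf 1_{a=b},\qquad \langle\phi_a,\mathbf L_n\phi_b\rangle_n\to\lambda_a\mathbf 1_{a=b}. \tag{7}
$$

Fix $\kappa$ with $\lambda_\kappa<\lambda_{\kappa+1}$. Let $\Pi$ project onto the first $\kappa$ eigenvectors of $\mathbf L_n$, and let $\Pi'$ project onto the span of the sampled functions $\phi_1,\dots,\phi_\kappa$. With probability tending to one, both have rank $\kappa$. Computing traces in an eigenbasis of $\mathbf L_n$ gives
$$
\operatorname{tr}\mathbf L_n(\Pi'-\Pi)\ge(\lambda^n_{\kappa+1}-\lambda^n_\kappa)(\kappa-\operatorname{tr}\Pi\Pi')=\tfrac12(\lambda^n_{\kappa+1}-\lambda^n_\kappa)\|\Pi-\Pi'\|_F^2 .
$$
The left side tends to zero by (7) and Theorem 1. Using (7) again, we obtain $\|\Pi-\frac1n\sum_{a\le\kappa}\phi_a\phi_a^{\top}\|_F\to0$ in probability.

Apply this at every spectral gap up to $\kappa$, and use $w(\lambda_a^n)\to w(\lambda_a)$. It follows that the terms with $a\le\kappa$ contribute $o(1)$ in probability to $\|\mathbf R\|_F$. By Lemma 6, the remaining discrete terms satisfy
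$$
\sum_{a>\kappa}w(\lambda_a^n)^2\le Ce^{-t\lambda^n_{\kappa+1}}\operatorname{tr}e^{-t\mathbf L_n}\le Ce^{-t\lambda^n_{\kappa+1}} .
$$
The remaining continuum terms contribute at most the uniform norm of the tail of $K_w$. Let $n\to\infty$ and then $\kappa\to\infty$. $\square$

## Appendix C The Proof of Lemma 3

Partition the vertices as $V\sqcup Y$. Give each $l\in Y$ a complex mass $s_l$, and set $s_a=1$ on $V$. Define
$$
(\Delta_su)_a=\sum_{b\sim a}s_b(u_a-u_b),\qquad \beta=c_dn\epsilon^{d+2}.
$$
When all masses equal one, $\Delta_s/\beta=\mathbf L_n$. Every $w\in\mathcal W_0$ is entire, so $w(\Delta_s/\beta)$ is defined for all $s$.

**Lemma 7.** *There is $c_0\in(0,1]$, depending only on the model, with the following property. Suppose that $V$ is well spread, $|Y|\le c_0k$, and $s_l=z$ for all $l\in Y$, where $|z|\le2$. Then $\|w(\Delta_s/\beta)\|_{\infty\to\infty}\le Cn^3$.*

*Proof.* Let
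$$
\Sigma=\{|\zeta|<\beta\}\cup\{0<|\zeta|<7\Lambda k,\ |\arg\zeta|<\pi/4\}.
$$
The function $w(\zeta/\beta)$ is bounded on $\overline\Sigma$ uniformly in $n$, and $\partial\Sigma$ has length $O(n)$. By Cauchy's formula, it suffices to prove that
$$
\|(\Delta_s-\zeta)^{-1}\|_{\infty\to\infty}\le Cn^2\qquad\text{for all }\zeta\notin\Sigma. \tag{8}
$$
Since $\|\Delta_s\|_{\infty\to\infty}\le6\Lambda k$, a Neumann series handles $|\zeta|\ge7\Lambda k$. We may therefore assume that $\beta\le|\zeta|\le7\Lambda k$ and $|\arg\zeta|\ge\pi/4$. The angle condition gives
$$
|\alpha-\zeta\alpha'|\ge\tfrac13(\alpha+|\zeta|\alpha')\qquad\text{for }\alpha,\alpha'\ge0. \tag{9}
$$
Suppose that $(\Delta_s-\zeta)u=f$ with $\|f\|_\infty\le1$, and put
$$
H^2=\mathcal E_V(u)+|\zeta|\sum_{a\in V}|u_a|^2 .
$$
The constants below do not depend on $c_0$.

*Step 1: the values on $Y$.* For $l\in Y$, let $N_l$ be its set of neighbors in $V$, so that $k/\Lambda\le|N_l|\le\Lambda k$. Let $m_l$ be the mean of $u$ on $N_l$. Lemma 5 gives the first two bounds below, and the Cauchy–Schwarz inequality gives the third:
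$$
\sum_{a\in N_l}|u_a-m_l|^2\le\frac{CH^2}k,\qquad 
|m_l-m_{l'}|\le\frac{CH}k\ \text{ if }l\sim l',\qquad 
|\zeta||m_l|^2\le\frac{CH^2}k. \tag{10}
$$
In particular, $|\zeta m_l|\le CH$. With $e_l=u_l-m_l$, the equation at $l$ reads
$$
(|N_l|-\zeta)e_l=f_l+\zeta m_l-z\sum_{l'\in Y,\ l'\sim l}(e_l-e_{l'}+m_l-m_{l'}).
$$
By (9) and (10), $k\max|e_l|\le C(1+H)+Cc_0k\max|e_l|$. For small $c_0$, this gives
$$
\max_{l\in Y}|e_l|\le C(1+H)/k. \tag{11}
$$
On $V$ we have $|u_a|\le H\beta^{-1/2}$, and $\beta\ge c/n$. Consequently,
$$
\|u\|_\infty\le C\sqrt n\,(1+H). \tag{12}
$$

*Step 2: the energy.* Multiply the equation at $a$ by $s_a\overline{u_a}$ and sum over all vertices:
$$
\sum_{\text{edges }\{a,b\}}s_as_b|u_a-u_b|^2-\zeta\sum_as_a|u_a|^2=\sum_as_a\overline{u_a}f_a .
$$
By (9), the terms on the left that involve only $V$ have a sum of modulus at least $H^2/3$.

Fix $l\in Y$. By (10) and (11), its edges to $V$ contribute at most $C(1+H)^2/k$ in total. Each of its at most $k$ edges within $Y$ contributes at most $C(1+H)^2/k^2$. Its term in the second sum is at most $4|\zeta|(|m_l|^2+|e_l|^2)\le C(1+H)^2/k$.

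Summing over $l$, and bounding the right side by (12), we obtain
$$
H^2/3\le Cc_0(1+H)^2+Cn^{3/2}(1+H).
$$
For small $c_0$ this forces $H\le Cn^{3/2}$, and so $\|u\|_\infty\le Cn^2$. Applied to multiples of a null vector, the estimate also shows that $\Delta_s-\zeta$ is injective. This proves (8). $\square$

*Proof of Lemma 3.* We condition on $x_1,x_2$ throughout. Let
$$
S=B(x_1,\epsilon)\,\triangle\,B(x_2,\epsilon),\qquad U=B(x_1,2\epsilon)\cup B(x_2,2\epsilon),\qquad p=\mu(S)/\mu(U).
$$
Lemma 4 gives $p\ge c\delta/\epsilon$. Doubling the radius of a small ball multiplies its measure by $2^d+o(1)\ge3$, so $p\le2/3$. With $\chi=1-2\cdot\mathbf 1_S$, we have $\xi_1\xi_2=\prod_{l\ge3}\chi(x_l)$.

*Step 1: conditioning.* For a small constant $\vartheta\in(0,1/2)$, let
$$
Y=\{l:3\le l\le\vartheta n,\ x_l\in U\},
$$
and let $V$ be its complement. Let $\mathcal G$ be the $\sigma$-field generated by $Y$ and $(x_a)_{a\in V}$. Given $\mathcal G$, the points $(x_l)_{l\in Y}$ are i.i.d. with law $\mu(\cdot\mid U)$.

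Choose $\vartheta$ so that $\mathbb E|Y|\le c_0k/2$. Then the event
$$
\Omega=\{V\text{ is well spread and }ck\le|Y|\le c_0k\}
$$
belongs to $\mathcal G$ and has overwhelming probability. Since $\mathbf R$ is bounded, it suffices to show that on $\Omega$,
$$
\mathbb E\big[\Xi\,(\mathbf R^2)_{12}\mid\mathcal G\big]=O(n^{-4}),\qquad\text{where }\ \Xi=\prod_{l\in Y}\chi(x_l). \tag{13}
$$

*Step 2: the filter has low order.* Let $\mathbf K_s$ have entries $\frac1nK_w(x_a,x_b)s_b$, and put
$$
\Phi(s)=\big[(w(\Delta_s/\beta)-\mathbf K_s)^2\big]_{12},\qquad s\in\mathbb C^Y.
$$
This function is entire, and $\Phi(\mathbf 1)=(\mathbf R^2)_{12}$.

Suppose that $s$ vanishes on $Y_0\subset Y$. In both $\Delta_s$ and $\mathbf K_s$, the entries with row outside $Y_0$ and column in $Y_0$ are zero. The matrices are thus block triangular, and their blocks on the complement of $Y_0$ do not involve the points $(x_l)_{l\in Y_0}$. Hence $\Phi(s)$ does not involve these points either. It follows that, given $\mathcal G$, the Taylor coefficient of $\prod_ls_l^{\alpha_l}$ depends only on those $x_l$ with $\alpha_l>0$.

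Write $\Phi(z\mathbf 1)=\sum_j\Phi_jz^j$. By Lemma 7, on $\Omega$ this function is bounded by $Cn^6$ for $|z|\le2$, wherever the points of $Y$ lie. Therefore $|\Phi_j|\le Cn^62^{-j}$. With $m=\lceil10\log_2n\rceil$ and $P=\sum_{j\le m}\Phi_j$, we get
$$
|(\mathbf R^2)_{12}-P|\le Cn^{-4}. \tag{14}
$$
In particular, $|P|\le C$. Moreover, $P$ is a finite sum of bounded functions, each of which depends on at most $m$ of the points $(x_l)_{l\in Y}$.

*Step 3: the parity has high order.* Given $\mathcal G$, each $\chi(x_l)$ with $l\in Y$ has mean $\bar\chi=1-2p$ and variance $v=4p(1-p)=1-\bar\chi^2$. In the orthogonal expansion
$$
\Xi=\sum_{I\subset Y}\bar\chi^{\,|Y|-|I|}\prod_{l\in I}\big(\chi(x_l)-\bar\chi\big),
$$
the term indexed by $I$ has squared norm $v^{|I|}(1-v)^{|Y|-|I|}$. It is orthogonal to $P$ when $|I|>m$. Hence
$$
\big|\mathbb E[\Xi P\mid\mathcal G]\big|\le C\,\mathbb P\big(\mathrm{Bin}(|Y|,v)\le m\big)^{1/2}.
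$$
On $\Omega$ we have $|Y|v\ge ck\delta/\epsilon$, which grows faster than $\log n$ by (4). By Chernoff's bound, the right side is $O(n^{-\infty})$. Together with (14), this proves (13). $\square$

## Appendix D The Proofs of Theorems 2 and 3

*Proof of Theorem 2.* At the sample points, $\sqrt n\,w(\mathbf L_n)\xi-u_n^w=\sqrt n\,\mathbf R\xi$. By exchangeability,
$$
\mathbb E\|\sqrt n\,\mathbf R\xi\|_n^2=\mathbb E\,\xi^\top\mathbf R^2\xi=\mathbb E\|\mathbf R\|_F^2+n(n-1)\,\mathbb E\big[\xi_1\xi_2(\mathbf R^2)_{12}\big].
$$
By Lemma 2, $\|\mathbf R\|_F^2$ tends to zero in probability and is at most $C$ with overwhelming probability. It is always at most $Cn$, so its expectation tends to zero.

In the second term, the event $|x_1-x_2|\ge\delta$ contributes $O(n^{-2})$ by Lemma 3. By Lemma 2, its complement contributes at most $n^2\cdot C\delta^d\cdot C/n+O(n^{-\infty})$. This tends to zero by (4), which proves the first assertion.

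Next, $u_n^w=\sum_aw(\lambda_a)Z_n(\phi_a)\phi_a$. By Lemma 1 and the Cramér–Wold theorem, $(Z_n(\phi_a))_{a\le\kappa}\Rightarrow(\gamma_a)_{a\le\kappa}$ for each $\kappa$. Lemma 1 also gives
$$
\mathbb E\Big\|\sum_{a>\kappa}w(\lambda_a)Z_n(\phi_a)\phi_a\Big\|_\infty\le C\sum_{a>\kappa}|w(\lambda_a)|\,\|\phi_a\|_\infty^2 .
$$
This tends to zero as $\kappa\to\infty$, uniformly in $n$. The joint convergence in $C(\mathcal M)$ follows. $\square$

*Proof of Theorem 3.* Let $f_n$ be a tight sequence in $C(\mathcal M)$, and let $\mathbf f_n$ be vectors with $\|\mathbf f_n-f_n\|_n\to0$ in probability. For $w\in\mathcal W_0$,
$$
\|w(\mathbf L_n)\mathbf f_n-w(\mathcal L)f_n\|_n\le\|w\|_\infty\|\mathbf f_n-f_n\|_n+\|\mathbf R\|_F\|f_n\|_\infty+\sup_x\Big|\int K_w(x,\cdot)f_n\,d(\mu_n-\mu)\Big|.
$$
All three terms tend to zero in probability. For the last, we use that $\mu_n\to\mu$ uniformly on compact subsets of $C(\mathcal M)$. The same conclusion holds for constant filters, the average, affine combinations and Lipschitz activations. Each of these operations is continuous on $C(\mathcal M)$, and so preserves tightness.

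Let $h_n$ be the continuum output for the inputs $u_n^{v_j}$ and $F$. By induction over the layers, $\|\mathbf h-h_n\|_n\to0$ in probability. By Theorem 2, $h_n\Rightarrow h$ in the uniform norm. The claim follows because $(h,\mu)\mapsto(\mathrm{id},h)_*\mu$ is continuous. $\square$

## Appendix E The Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We first recall Bulinskaya's lemma. A smooth Gaussian field with values in $\mathbb R^J$ and nondegenerate covariance at each point almost surely has no zero on a manifold of dimension $m<J$. Indeed, cover a compact piece of a chart by $O(r^{-m})$ balls of radius $r$. If the Lipschitz constant is at most $A$, a zero forces a value of size at most $Ar$ at some center. This has probability $O(r^{J-m})$, and we let $r\to0$ and then $A\to\infty$.

Now let $u=e^{-t\mathcal L}W$. If $\Upsilon$ is a nonzero distribution on $\mathcal M$, then
$$
\operatorname{Var}\Upsilon(u)=\sum_ae^{-2t\lambda_a}\Upsilon(\phi_a)^2>0 .
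$$
Let $\tau$ be a nonzero distribution with finite support. Because $\mathcal L$ is elliptic, $\tau\circ\mathcal L^j$ has order exactly $2j+\operatorname{ord}\tau$. These distributions are therefore linearly independent, and $\tau X=(\tau\mathcal L^ju)_{j<J}$ is a nondegenerate Gaussian vector.

We apply this twice.

- The field $X(x)-X(x')$ is defined on the pairs $x\ne x'$, which form a manifold of dimension $2d<J$.
- The field $\tau X$ is defined on the unit sphere bundle of $T^{(2)}$, which has dimension $d+d(d+3)/2-1=J-1$.

Almost surely neither field vanishes, so $u$ is regular.

Suppose next that $u,u'$ are regular and have the same histogram. The supports agree, so $\mathbf z_u(\mathcal M)=\mathbf z_{u'}(\mathcal M')$. The maps $X$ and $X'$ are smooth embeddings with the same image, so $\varphi=(X')^{-1}\circ X$ is a diffeomorphism. It satisfies $\mathbf z_{u'}\circ\varphi=\mathbf z_u$. In particular, $F'\circ\varphi=F$ and $\varphi_*\mu=\mu'$.

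Use $\varphi$ to identify the two manifolds. Then
$$
\mathcal LX=(\mathcal Lu,\dots,\mathcal L^Ju)=\mathcal L'X .
$$
At each point, $\mathcal L-\mathcal L'$ is thus an element of $T_x^{(2)}$ that annihilates $X$. Regularity gives $\mathcal L=\mathcal L'$.

Let $g,g'$ be the two metrics. Equality of the principal symbols gives $g'=(\rho'/\rho)g$. Equality of the measures then gives $(\rho'/\rho)^{1+d/2}=1$. Hence $\rho'=\rho$ and $g'=g$. $\square$

*Proof of Theorem 5.* Let $\mathcal P$ be the Polish space of probability measures on $\mathbb R^N$.

*Step 1: the label is a Borel function of the features.* Let $\mathcal Z$ be the set of triples $(\mathsf M,u,x)$ with $\mathsf M\in\mathfrak F$, $u$ regular and $x\in\mathcal M$. Regularity is an open condition on $(\mathsf M,u)$, so $\mathcal Z$ is a Borel subset of a Polish space. The map
$$
\mathcal T(\mathsf M,u,x)=\big(\nu(\mathsf M,u),\ \mathbf z_u(x)\big)\in\mathcal P\times\mathbb R^N
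$$
is continuous. If two triples have the same image, the isomorphism of Theorem 4 takes $x$ to $x'$, because $\mathbf z_{u'}$ is injective. So $y$ is constant on the fibers of $\mathcal T$.

For rational $r$, the sets $\mathcal T(\{y\le r\})$ and $\mathcal T(\{y>r\})$ are therefore disjoint and analytic. By Lusin's separation theorem (Kechris, 1995, Theorem 14.7), some Borel set $B_r$ contains the first and misses the second. Let $\Psi(\cdot)=\inf\{r:\cdot\in B_r\}$, truncated to $[-\|y\|_\infty,\|y\|_\infty]$. Then $\Psi$ is Borel and $y=\Psi\circ\mathcal T$.

*Step 2: approximation.* Let $Q_{\mathsf M}$ be the law of $\mathcal T(\mathsf M,e^{-t\mathcal L}W,x)$, where $x\sim\mu$ is independent of $W$. For bounded continuous $G$, Theorem 3 gives
$$
\int G\,dQ_{\mathsf M}=\lim_n\mathbb E\int G(\nu_n,\mathbf z)\,d\nu_n(\mathbf z).
$$
The right side is a pointwise limit of Borel functions of $\mathsf M$. Hence $Q=\int Q_{\mathsf M}\,d\pi(\mathsf M)$ is well defined.

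Let $f_1,f_2,\dots$ enumerate the piecewise linear cutoffs of rational boxes in $\mathbb R^N$, with rational slopes. These are bounded ReLU networks. Together with $\mathbf z$, the integrals $\int f_j\,d\nu$ generate the Borel $\sigma$-field of $\mathcal P\times\mathbb R^N$.

By martingale convergence, $\Psi$ is approximated in $L^2(Q)$ by bounded Borel functions of $\mathbf z$ and finitely many of these integrals. Bounded ReLU networks are dense in $L^2$ of any probability measure on a Euclidean space. So there are $\psi_1=(f_1,\dots,f_r)$ and a bounded ReLU network $\psi_2$ with
$$
\int\Big|\psi_2\Big(\mathbf z,\int\psi_1\,d\nu\Big)-\Psi(\nu,\mathbf z)\Big|^2dQ<\eta. \tag{15}
$$

*Step 3: return to the graph.* Fix $\mathsf M$, and let $h$ be the continuum output of this network. We claim that
$$
\mathbb E\,\frac1n\sum_i|\widehat y_i-y(\mathsf M,x_i)|^2\ \longrightarrow\ \mathbb E\int|h-y(\mathsf M,\cdot)|^2d\mu .
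$$
If $y(\mathsf M,\cdot)$ is continuous, this follows from Theorem 3, since the outputs are bounded. The general case follows by approximating $y(\mathsf M,\cdot)$ in $L^2(\mu)$, since each $x_i$ has law $\mu$.

Integrate over $\pi$ by dominated convergence. By Step 1 and the almost sure regularity in Theorem 4, the limit is the left side of (15). $\square$

## Appendix F The Proof of Theorem 6

For $w\in\mathcal W$, the limit $w(\infty)$ exists and $w-w(\infty)\in\mathcal W_0$. Define
$$
\varrho_n=\max\Big\{\Big|\frac1n\sum_i\xi_i\Big|,\ \max_w\big\|w(\mathbf L_n)\xi-w(\infty)\xi\big\|_n\Big\},
$$
where $w$ ranges over the bank. By Lemma 1 and Theorem 2, $\mathbb E\varrho_n^2\le C/n$.

We compare the network with an idealized one that acts on signals of the form $a+b\xi$. In the idealized network, the filter $w$ sends $a+b\xi$ to $w(0)a+w(\infty)b\xi$, and the average sends it to $a$. Each idealized filter differs from the true one, on this signal, by at most $|b|\varrho_n$ in $\|\cdot\|_n$.

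Because $\xi_i=\pm1$, we have $\sigma(a+b\xi)=a'+b'\xi$, and $|b'|\le|b|$ since $\sigma$ is 1-Lipschitz. So every idealized channel in layer $\ell$ has the form $a+b\xi$ with $|b|\le\prod_{j<\ell}A^{(j)}$. Its coefficients do not depend on the manifold or the graph.

Let $e_\ell$ be the largest distance in $\|\cdot\|_n$ between a true channel in layer $\ell$ and its idealized version. The true filters are nonexpansive, so $e_0=0$ and
$$
e_{\ell+1}\le A^{(\ell)}\Big(e_\ell+\varrho_n\prod_{j<\ell}A^{(j)}\Big).
$$
By induction, $e_L\le\Gamma\varrho_n$, which is the first bound. Averaging over the vertices adds at most $|b|\varrho_n\le\Gamma\varrho_n$, which gives the second. $\square$
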